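# Flocking with General Local Interaction: A Free-Boundary Fluid Limit and Exact Critical Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers $n$ agents that start at independent uniform positions in the unit cube and align in discrete time. The kernel is non-increasing and has a fixed shape, range $r_n\to0$ and total weight $k_n$. The number of neighbors need only grow faster than a fixed power of $\log n$. The initial speeds are $O(\nu_n)$, where $\nu_n$ is a second moment of the kernel. We prove that every agent follows the free-boundary pressureless Navier–Stokes flow with viscosity $\rho^2$, as long as this flow is regular and $k_n\rho$ stays uniformly below one. If these conditions hold for all time, the convergence is uniform in time and the agents flock. For $k_n\to0$, global regularity is also necessary for flocking with bounded distortion at the diffusive rate. The critical speed for such flocking is $(\lambda_d+o(1))\nu_n$, where $\lambda_d$ depends only on the dimension. For Lipschitz kernels with $k_n=o(r_n)$, we find the exact threshold of ordinary flocking for planar expanding velocities. In particular, two halves of the group sent apart at speed $\lambda\nu_n$ flock if $\lambda<1$ and do not flock if $\lambda>1$.

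## 1 Introduction

A basic question about the models of Vicsek, et al. [1] and of Cucker and Smale [2] is which initial states lead to a common velocity. When the interaction has a finite range, the motion changes the neighbor graph and may tear the group apart. Sufficient conditions for flocking were obtained by Martin, et al. [3] and by Morales, Peszek and Tadmor [4]. They require the velocities to be so small, compared with the coupling, that the initial connections survive.

Chen and Liu [5] studied a large population with random initial positions and interaction radius $r_n$. For suitable kernels of total weight of order one, they proved flocking at speeds up to $cr_n^3/\log n$, and showed that it can fail at speeds of order $r_n$. They left the critical speed as an open problem. An exact answer has to allow deformations of order one, under which the neighbor graph is rebuilt. Exact criteria are known on the line in continuous time [6], where the dynamics reduces to first order. A related conservation law holds for unidirectional flocks [7].

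This paper identifies the equation that decides flocking at the critical scale. It is
$$\partial_t\rho+\operatorname{div}(\rho u)=0,\qquad \rho(\partial_tu+u\cdot\nabla u)=\operatorname{div}(\rho^2\nabla u),\tag{1.1}$$
on a domain that moves with the flow, with zero normal derivative of $u$ on the boundary. The interaction function enters only through the unit of speed. The approximation holds for each agent, including those at the corners of the group. For globally regular flows it holds for all time. Both properties are needed to conclude flocking.

For a fixed kernel, the large population limit is nonlocal [8, 9]. Oelschläger [10] derived viscous compressible equations from particles with potential and friction forces of shrinking range; see also [11]. These results concern empirical measures and smooth flows on bounded time intervals, with polynomially many neighbors per particle. Here there is a free boundary, the initial velocities are merely bounded, and the radius may be within a logarithmic factor of the connectivity radius. Lipschitz estimates on a fixed random geometric graph appear in [12, 13], whereas our graph depends on the solution.

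The proof compares the agents with a solution of the fluid equation that is steered toward their local mean velocities. Such feedback is used in data assimilation [14]. The resulting split into a screened microscopic problem and a continuum problem resembles the iteration of [15].

Section 2 formulates the problem and Section 3 states the results. Section 4 constructs the steered flow. The theorems are proved in Section 5, and Section 6 lists what remains open. The proofs of four lemmas are deferred to the Appendix.

## 2 Problem Statement

### 2.1 The Flocking Model

Let $d\ge2$ and $Q=(0,1)^d$. As in [5], the positions and velocities evolve by
$$\begin{cases}X_i(m+1)=X_i(m)+V_i(m),\\[2pt] V_i(m+1)=V_i(m)+\sum_{j=1}^nf_n(|X_i(m)-X_j(m)|)\,(V_j(m)-V_i(m)).\end{cases}\tag{2.1}$$
The system *flocks* if $\max_{i,j}|V_i(m)-V_j(m)|\to0$ as $m\to\infty$. We assume the following.

- **A1)** The $X_i(0)$ are independent and uniform in $Q$.
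- **A2)** $f_n(s)=b_nf(s/r_n)$ with $b_n>0$. The fixed function $f:[0,\infty)\to[0,\infty)$ is non-increasing and positive exactly on $[0,1)$. It may be discontinuous.
- **A3)** $r_n\to0$ and $nr_n^d/(\log n)^{p_d}\to\infty$, where $p_2=7/2$ and $p_d=d+1$ for $d\ge3$.

Define the total weight and the viscosity by
$$k_n=n\int_{\mathbb R^d}f_n(|z|)\,dz,\qquad \nu_n=\frac n{2d}\int_{\mathbb R^d}|z|^2f_n(|z|)\,dz .$$
Thus $\nu_n$ is a fixed multiple of $k_nr_n^2$. Put $d_{ij}=|X_i(0)-X_j(0)|$.

**Definition 2.1** The initial velocities have *profile* $u_0\in L^\infty(Q;\mathbb R^d)$ if $\max_i|V_i(0)|=O(\nu_n)$ and
$$\frac1{n\nu_n}\sum_iV_i(0)\psi(X_i(0))\to\int_Qu_0\psi\qquad\text{for all }\psi\in C(\overline Q).$$
The system *flocks $\Lambda$-regularly* if, for all $i,j$ and $m\ge1$,
$$\begin{aligned}|X_i(m)-X_j(m)|&\ge d_{ij}/\Lambda-r_n,\\ |V_i(m)-V_j(m)|&\le\Lambda\nu_n(m\nu_n)^{-3/4}e^{-m\nu_n/\Lambda}(d_{ij}+r_n).\end{aligned}$$

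Regular flocking is thus flocking on the diffusive time scale $1/\nu_n$, with bounded but possibly large distortion.

### 2.2 Random Initial Positions

**Lemma 2.2** There are numbers $\delta_n$ with $\delta_n\log(1/r_n)\to0$ such that the following holds almost surely for large $n$. Up to a null set, $Q$ has a partition into sets $Q_i$ of measure $1/n$ with
$$|\xi-X_i(0)|\le\delta_nr_n\qquad(\xi\in Q_i).\tag{2.2}$$

*Proof* By [16, Theorem 1.1 and (6)], with probability $1-O(n^{-2})$ there is such a partition with distances at most $Cn^{-1/2}(\log n)^{3/4}$ if $d=2$, and $C(\log n/n)^{1/d}$ if $d\ge3$. Apply A3) and the Borel–Cantelli lemma. ∎

Randomness is used only through (2.2). The initial velocities may therefore depend arbitrarily on the positions. All results below also hold along subsequences.

### 2.3 The Fluid Equation

Let $A(F)=(F^{\mathsf T}F)^{-1}/|\det F|$. In Lagrangian coordinates $\xi\in Q$, Equation (1.1) with unit initial density reads
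$$\Phi(t,\xi)=\xi+\int_0^tu(s,\xi)\,ds,\qquad \partial_tu=\operatorname{div}(A(\nabla\Phi)\nabla u),\qquad u(0)=u_0,\tag{2.3}$$
and $\rho=1/|\det\nabla\Phi|$. Parabolic equations on $Q$ are understood weakly and componentwise, with zero conormal derivative on $\partial Q$.

**Definition 2.3** Let $0<T\le\infty$. A solution with $u\in C([0,T);L^2)\cap L^2_{\rm loc}([0,T);H^1)$ is *regular on $[0,T)$* if, for some $\Lambda_0$ and all $0<t<T$,
$$|\Phi(t,\xi)-\Phi(t,\xi')|\ge|\xi-\xi'|/\Lambda_0,\qquad \|\nabla u(t)\|_\infty\le\Lambda_0t^{-1/2}e^{-t/\Lambda_0}.$$
It is *globally regular* if $T=\infty$.

### 2.4 Notation

Norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ refer to $Q$, and $e^{t\Delta}$ is the Neumann heat semigroup. For $\xi\in\overline Q$ set
$$B_R(\xi)=Q\cap(\xi+(-R,R)^d),\qquad Z_R(t,\xi)=(t-R^2,t)\times B_R(\xi).$$
We write $(g)_E$ for the mean of $g$ on $E$, and $\operatorname{osc}(g;E)=(|g-(g)_E|^2)_E^{1/2}$. The parabolic distance is $\max\{|t-t'|^{1/2},|\xi-\xi'|_\infty\}$.

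## 3 Main Results

### 3.1 The Fluid Limit and a Sufficient Condition for Flocking

**Theorem 3.1** Every $u_0\in L^\infty(Q;\mathbb R^d)$ has a regular solution on some interval, and regular solutions are unique.

Under A1)–A3), the following holds almost surely. Suppose that the initial velocities have profile $u_0$, that (2.3) has a regular solution on $[0,T)$ with $T\le\infty$, and that
$$\limsup_{n\to\infty}k_n\cdot\sup_{[0,T)\times Q}\rho<1.\tag{3.1}$$
Then, uniformly in $i,j$ and $0\le m\nu_n<T$,
$$X_i(m)-X_j(m)=\Phi(m\nu_n,X_i(0))-\Phi(m\nu_n,X_j(0))+o(d_{ij}+r_n).\tag{3.2}$$
For each $a>0$, uniformly in $i$ and $a\le m\nu_n<T$,
$$V_i(m)=\nu_n\big[u(m\nu_n,X_i(0))+o(1)\big].\tag{3.3}$$
If $T=\infty$, there is $\Lambda$ such that (2.1) flocks $\Lambda$-regularly for all large $n$.

Condition (3.1) keeps the update matrices stochastic. It plays the role of the bound on $\overline k_{n,\delta}$ in [5].

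### 3.2 Necessary Conditions and Critical Speeds

Define a constant that depends only on the dimension:
$$\lambda_d=\sup\{\lambda:\text{ every }u_0\text{ with }\|u_0\|_\infty\le\lambda\text{ has a globally regular solution}\}.$$

**Theorem 3.2** We have $0<\lambda_d\le1$. Assume A1)–A3) and $k_n\to0$. Then the following statements hold almost surely.

(i) Let the initial velocities have profile $u_0$. If, for some $\Lambda$, the system flocks $\Lambda$-regularly for infinitely many $n$, then $u_0$ has a globally regular solution.

(ii) If $\lambda<\lambda_d$, there is $\Lambda$ such that, for large $n$, the system flocks $\Lambda$-regularly for all initial velocities with $\max_i|V_i(0)|\le\lambda\nu_n$.

(iii) If $\lambda>\lambda_d$, there are initial velocities with $\max_i|V_i(0)|\le\lambda\nu_n$ for which, for every $\Lambda$, $\Lambda$-regular flocking fails for all large $n$.

For planar expanding profiles the threshold is explicit, and it concerns ordinary flocking.

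**Theorem 3.3** Assume A1)–A3). Let $g\in L^\infty(0,1)$ have mean zero, and suppose that $G(s)=\int_s^1g$ is nonnegative. Almost surely, for initial velocities with profile $g(\xi_1)e_1$, the following holds.

(i) If $\max G<1/2$ and $k_n\le1/\sqrt2$, then (2.1) flocks for large $n$. The final density of the limiting flow is $\sqrt{1-2G(\xi_1)}$.

(ii) If $\max G>1/2$, all $V_i(0)$ are parallel to $e_1$, $f$ is Lipschitz and $k_n=o(r_n)$, then (2.1) does not flock for large $n$.

The condition $k_n=o(r_n)$ holds under the usual Cucker–Smale normalization $f_n=O(1/n)$.

**Example 3.4** Take the velocity pattern simulated in [5]: $V_i(0)=\pm\lambda\nu_ne_1$, according to the sign of $X_{i1}(0)-1/2$. Here $\max G=\lambda/2$. Under A1)–A3), with $f$ Lipschitz and $k_n=o(r_n)$, the system flocks if $\lambda<1$ and does not flock if $\lambda>1$. The threshold speed is therefore
$$\nu_n=\frac n{2d}\int_{\mathbb R^d}|z|^2f_n(|z|)\,dz .$$

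## 4 Construction of an Auxiliary Flow

Write $r=r_n$, $\nu=\nu_n$ and $\kappa(z)=nf_n(|z|)/\nu$. Then $\kappa$ is a fixed multiple of $r^{-d-2}f(|z|/r)$, and
$$\nu\int\kappa=k_n,\qquad\frac12\int\kappa(Fz)\,z\otimes z\,dz=A(F).\tag{4.1}$$
For $\xi\in Q_i$ put $X^m(\xi)=X_i(m)$ and $V^m(\xi)=V_i(m)/\nu$. Define
$$\kappa_m(\xi,\xi')=\kappa(X^m(\xi')-X^m(\xi)),\qquad L_mw(\xi)=\int_Q\kappa_m(\xi,\xi')(w(\xi')-w(\xi))\,d\xi'.$$
The system (2.1) becomes exactly
$$X^{m+1}=X^m+\nu V^m,\qquad V^{m+1}=V^m+\nu L_mV^m.\tag{4.2}$$
Having profile $u_0$ means that $V^0\to u_0$ weakly-$*$ in $L^\infty$.

**Parameters.** Fix $\Lambda\ge2$, $M\ge1$, $\bar\rho>1$ and $\varepsilon>0$ such that $k_n\bar\rho\le1-2\varepsilon$ for large $n$. In particular $\nu\le Cr^2$. For a large constant $K$, chosen later, take $\ell\in[Kr,2Kr]$ with $1/\ell\in\mathbb N$.

The constants $c,C$ may depend on $d,f,\Lambda,M,\bar\rho,\varepsilon$ and $\sup_n\|V^0\|_\infty$. They do not depend on $n$ or on time. Until $K$ is fixed, dependence on $K$ is shown by writing $C_K$. Throughout, $n$ is large.

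The next estimate is valid up to the edges and corners of $Q$. It is proved in Appendix A.

**Lemma 4.1** There is $\gamma=\gamma(d,\Lambda)\in(0,1/4)$ with the following property. Let $a(t,\xi)$ be symmetric with eigenvalues in $[\Lambda^{-d-2},\Lambda^{d+2}]$. Let $\partial_tU=\operatorname{div}(a\nabla U)+h$ in $Z_R$, where $R\le1/4$. Suppose that $|\langle h(t),\psi\rangle|\le H\|\nabla\psi\|_1$ for all $\psi\in H^1(Q)$ vanishing outside $B_R$. Then, for $0<\theta<1$,
$$\operatorname{osc}(\nabla U;Z_{\theta R})\le C\theta^{2\gamma}\operatorname{osc}(\nabla U;Z_R)+C_\theta\Big[\big(|a-(a)_{Z_R}|^2|\nabla U|^2\big)_{Z_R}^{1/2}+H\Big].$$

Set $c_0=\Lambda^{-d-2}$ and $\beta(t)=t^{-(1+\gamma)/2}e^{-c_0t}$. Note that $\beta\in L^1(0,\infty)$.

**Smoothing.** For $1/s\in\mathbb N$, let $\chi_j$ be the multilinear hat functions of the grid of mesh $s$ on $\overline Q$. Let $P_j$ be the orthogonal projection onto affine functions in $L^2(Q,\chi_j\,d\xi)$, and put $S_sw=\sum_j\chi_jP_jw$. This operator is symmetric and preserves affine functions. Its kernel vanishes for $|\xi-\xi'|_\infty>2s$, is bounded by $Cs^{-d}$, and has Lipschitz constant at most $Cs^{-d-1}$.

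Let $S=S_s$ for some $s\in[r,2r]$. Let $\Pi$ replace a function by its means on the cells of the grid of mesh $\ell$. With $c_1=1/(4\Lambda\sqrt d)$, define
$$D\psi(\xi)=r^{-1}\big(|\psi-\psi(\xi)|\big)_{B_{c_1r}(\xi)},\qquad \|h\|_*=\ell\|h\|_\infty+\sup_{\|\nabla\psi\|_1\le1}|\langle h,\psi\rangle|.$$
Comparing means on adjacent cubes of side comparable to $c_1r$ gives
$$\|\nabla S\psi\|_1+r^{-1}\|\psi-S\psi\|_1\le C\|D\psi\|_1,\qquad\|D\psi\|_1\le C\|\nabla\psi\|_1.\tag{4.3}$$

**The flow.** Let $t_m=\ell^2+m\nu$. Up to time $t_0$ put $\Psi=\mathrm{id}$, $h=0$ and $U(t)=e^{t\Delta}V^0$. Given the flow at time $t_m$, define
$$W^m=V^m-SU(t_m),\qquad h^m=\ell^{-2}\Pi W^m.$$
Between $t_m$ and $t_{m+1}$ put $h=h^m$ and
$$\Psi(t)=\Psi(t_m)+(t-t_m)U(t_m),\qquad\partial_tU=\operatorname{div}(A(\nabla\Psi)\nabla U)+h.\tag{4.4}$$
Each step is a linear problem. By induction, $\int W^m=0$ and $\int U(t)=\int V^0$.

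By Campanato's iteration [17, Chapter IV], Lemma 4.1 shows that $\nabla U$ is $\gamma$-Hölder up to $\partial Q$, for positive times, whenever the coefficient is $\gamma$-Hölder and $h$ is bounded. Hence $\nabla U$ and $\nabla\Psi$ have this regularity by induction on $m$, so far with no uniform bound.

Stop the construction at the first time $T_n\le\infty$ at which one of the inequalities
$$\|\nabla U(t)\|_\infty<M\beta(t),\quad\operatorname{Lip}\Psi(t)<\Lambda,\quad\operatorname{Lip}\big(\Psi(t)^{-1}\big)<\Lambda,\quad\|1/\det\nabla\Psi(t)\|_\infty<\bar\rho\tag{4.5}$$
becomes an equality. Since $\|\nabla e^{t\Delta}V^0\|_\infty\le Ct^{-1/2}$, we have $T_n>t_0$.

## 5 Proofs of Main Results

### 5.1 Key Lemmas

The first three lemmas are proved in Appendices B–D. The first bounds the oscillation of the flow in terms of the feedback. Put $R_t=\frac14\min\{\sqrt t,1\}$.

**Lemma 5.1** Let $T\le T_n$ be finite, and suppose that $\|h(t)\|_*\le y\beta(t)$ for $t<T$. Set
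$$\omega(R)=R^\gamma+y\min\{1,(R/\ell)^\gamma\}.$$
For $t\le T$, $\xi\in\overline Q$ and $R\le R_t$,
$$\operatorname{osc}(\nabla U;Z_R(t,\xi))\le C\beta(t)\omega(R),\qquad(|\nabla U|^2)^{1/2}_{Z_{R_t}(t,\xi)}\le C\beta(t)\omega(R_t).\tag{5.1}$$
For points of $[t_0,T]\times\overline Q$ at parabolic distance at most $R\le\ell$,
$$\beta(t)^{-1}|\nabla U(t,\xi)-\nabla U(t',\xi')|+|\nabla\Psi(t,\xi)-\nabla\Psi(t',\xi')|\le C\omega(R).\tag{5.2}$$
For $t\le\min\{T,1\}$,
$$\|U(t)-e^{t\Delta}V^0\|_\infty\le C(t^{1/2-\gamma}+yt^{-\gamma/2}).\tag{5.3}$$

Define the residual $\mathcal R^m$ by
$$W^{m+1}=W^m+\nu(L_mW^m-h^m+\mathcal R^m).\tag{5.4}$$
The second lemma shows that the residual depends on the oscillation of the flow only at the scale $r$.

**Lemma 5.2** In the setting of Lemma 5.1, let $t_{m+1}\le T$. Suppose that
$$\eta:=\omega(r)+r^{-1}\|X^m-\Psi(t_m)\|_\infty\le1/8.$$
Then
$$c\,1_{\{|\xi-\xi'|_\infty\le c_1r\}}\le r^{d+2}\kappa_m(\xi,\xi')\le C\,1_{\{|\xi-\xi'|\le2\Lambda r\}}.\tag{5.5}$$
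Moreover, for all $\xi$ and all $\psi\in L^1$,
$$\nu\int_Q\kappa_m(\xi,\xi')\,d\xi'\le k_n\bar\rho+C\eta,\qquad|\langle\mathcal R^m,\psi\rangle|\le C\eta\beta(t_m)\|D\psi\|_1 .$$

The third lemma bounds the feedback in terms of the residual.

**Lemma 5.3** Let $K$ be large and $\eta\ge\ell^\gamma$. Suppose that, for all $j<m$, the kernel $\kappa_j$ satisfies (5.5) and
$$\nu\int_Q\kappa_j(\xi,\xi')\,d\xi'\le1-\varepsilon,\qquad|\langle\mathcal R^j,\psi\rangle|\le\eta\beta(t_j)\|D\psi\|_1.$$
Then $\|h^m\|_*\le C\eta\beta(t_m)$ and $\|W^m\|_\infty\le C_K\,r\eta\beta(t_m)$.

These estimates close, because passing from the scale $\ell$ to the scale $r$ gains a factor $K^{-\gamma}$.

**Lemma 5.4** Let $\epsilon_n=\delta_n+r^\gamma$. For a suitable fixed $K$ and all $t_m\le T_n$,
$$\|h^m\|_*+r^{-1}\|W^m\|_\infty\le C\epsilon_n\beta(t_m),\qquad\|X^m-\Psi(t_m)\|_\infty\le C\epsilon_nr.$$

*Proof* Put
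$$y_m=\max_{j\le m}\frac{\|h^j\|_*}{\beta(t_j)},\qquad z_m=\max_{j\le m}\frac{\|X^j-S\Psi(t_j)\|_\infty}r.$$
We have $z_0\le\delta_n$, and Lemma 5.3 with $m=0$ gives $y_0\le C\ell^\gamma$.

Suppose that $t_{m+1}\le T_n$ and that $y_m+z_m$ is below a small constant. Lemma 5.1 applies with $T=t_{m+1}$ and $y=Cy_m$, so $\omega(r)\le r^\gamma+CK^{-\gamma}y_m$. Since $S$ preserves affine functions, (5.2) gives $\|S\Psi-\Psi\|_\infty\le Cr\omega(r)$. By Lemma 5.2, the hypotheses of Lemma 5.3 hold for all $j\le m$ with
$$\eta=C(\ell^\gamma+K^{-\gamma}y_m+z_m).$$
Hence $y_{m+1}\le C(\ell^\gamma+z_m)+CK^{-\gamma}y_m$. Fix $K$ so that the last coefficient is at most $1/2$. As $y_m\le y_{m+1}$, we obtain
$$y_{m+1}\le C(\ell^\gamma+z_m).$$
The function $X^m-S\Psi(t_m)$ has increment $\nu W^m$. Therefore
$$z_{m+1}\le z_m+C_K\nu\beta(t_m)(\ell^\gamma+z_m).$$
Since $\sum_m\nu\beta(t_m)\le C$, induction gives $y_m+z_m\le C_K\epsilon_n$. This also preserves the smallness assumed above. The asserted bounds follow. ∎

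### 5.2 Proof of Theorem 3.1

*Step 1: uniqueness.* Let $w=u-u'$ be the difference of two regular solutions. The energy inequality gives
$$\int_0^t\|\nabla w\|_2^2\le C\int_0^ts^{-1}\|\nabla\Phi(s)-\nabla\Phi'(s)\|_2^2\,ds\le C\int_0^t\!\int_0^s\|\nabla w(s')\|_2^2\,ds'\,ds.$$
By Gronwall's inequality $\nabla w=0$. Since $\int w=0$, we get $w=0$.

*Step 2: small times.* By Lemma 5.4, Lemma 5.1 holds up to $T_n$ with $y=C\epsilon_n$. Sum (5.1) over dyadic radii. For $R\le R_t$ this gives
$$|\nabla U(t,\xi)-(\nabla U)_{Z_R(t,\xi)}|\le C\beta(t)(R^\gamma+o_n),\qquad o_n:=\epsilon_n\log(1/r)\to0.\tag{5.6}$$
Taking $R=R_t$, we find $\|\nabla U(t)\|_\infty\le C\beta(t)(t^{\gamma/2}+o_n)$ for $t\le\min\{1,T_n\}$. Also $\|\nabla\Psi(t)-I\|_\infty\le Ct^{(1-\gamma)/2}$. Hence $\liminf T_n>0$.

*Step 3: compactness.* Take a subsequence with $T_n\to T_\infty\in(0,\infty]$. By (5.1) and (5.6), on $[a,T_n]\times\overline Q$ the bounded functions $\nabla U$ have modulus of continuity $C_a(R^\gamma+o_n)$. Along a further subsequence, $U$ and $\nabla U$ therefore converge uniformly on compact subsets of $(0,T_\infty)\times\overline Q$. Call the limit $\tilde u$, and put $\tilde\Phi=\mathrm{id}+\int_0^t\tilde u$. Since $\beta$ is integrable, $\nabla\Psi\to\nabla\tilde\Phi$ uniformly on compact subsets of $[0,T_\infty)\times\overline Q$.

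As $\|h(t)\|_*\le C\epsilon_n\beta(t)$, the limit solves the equation in (2.3). By (5.3), $\tilde u(t)\to u_0$ in $L^2$ as $t\to0$. The energy identity then gives $\nabla\tilde u\in L^2$ near $t=0$. By Step 2 and (4.5), the limit is regular on $[0,T_\infty)$. If $T_\infty<\infty$, the modulus of continuity holds up to $T_n$, so the limit reaches equality in one of the bounds (4.5) as $t\uparrow T_\infty$.

Any $u_0$ is the profile of the velocities $V_i(0)=\nu(u_0)_{Q_i}$. Applying this step to any system satisfying A2), A3), (2.2) and $k_n\to0$ proves local existence.

*Step 4: finite $T$.* Given the solution in the theorem, choose $\Lambda,\bar\rho,\varepsilon$ and then $M$ so that $(\Phi,u)$ satisfies (4.5) on $[0,T)$ with a fixed relative margin. This is possible by (3.1). Steps 1 and 3 show that
$$T_\infty>T\ \text{ if }T<\infty,\qquad T_\infty=\infty\ \text{ if }T=\infty.\tag{5.7}$$
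They also identify every subsequential limit with $(\Phi,u)$ on $[0,T)$. Lemma 5.4 and (2.2) now give (3.2) and (3.3) for finite $T$.

*Step 5: $T=\infty$.* Let $\bar v=\int V^0$. The energy inequality and Poincaré's inequality give, for $1\le t<T_n$,
$$\frac d{dt}\|U-\bar v\|_2^2\le-4c_0\|U-\bar v\|_2^2+C\epsilon_n^2\beta^2 .$$
So $\|U(t)-\bar v\|_2\le C(e^{-2c_0t}+\epsilon_n\beta(t))$. By Caccioppoli's inequality and (5.6), for $2\le t\le T_n$ and $R\le1/8$,
$$\|\nabla U(t)\|_\infty\le C\beta(t)(R^\gamma+o_n)+C_R\big(e^{-2c_0t}+\epsilon_n\beta(t)\big).$$
Choose $R$ small and then $T'$ large. For large $n$, the right side is at most $M\beta(t)/2$ on $[T',T_n]$. On that interval we also have
$$\|\nabla\Psi(t)-\nabla\Psi(T')\|_\infty\le C\int_{T'}^\infty\beta .$$
Since $\nabla\Psi(T')\to\nabla\Phi(T')$, the other three bounds in (4.5) stay strict if $T'$ is large enough. Thus $T_n=\infty$ for large $n$.

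The tails of $\beta$ are small, so (3.2) and (3.3) are uniform in time. Finally, (4.5) and Lemma 5.4 give
$$|X_i(m)-X_j(m)|\ge d_{ij}/\Lambda-r,\qquad|V_i(m)-V_j(m)|\le C\nu\beta(t_m)(d_{ij}+r).$$
After enlarging $\Lambda$, this is regular flocking. ∎

### 5.3 Proof of Theorem 3.3

(i) Consider the scalar problem
$$q_t=(1-2G(s)+2q)^{3/2}q_{ss},\qquad q(0,\cdot)=G,\qquad q(t,0)=q(t,1)=0.$$
In the coefficient, truncate $q$ to $[0,\max G]$. The equation is then uniformly parabolic with a Lipschitz coefficient. By the classical theory [17] and approximation of $G$, it has a solution that is classical for $t>0$. The maximum principle gives $0\le q\le\max G$, so the truncation is inactive.

Put $\rho=(1-2G+2q)^{1/2}$ and $w=-q_s$. Then
$$w_t=(\rho^3w_s)_s,\qquad(1/\rho)_t=w_s,\qquad1-2\max G\le\rho^2\le1+2\max G<2.$$
Moreover $w_s=0$ at the endpoints, $w(0)=g$ and $\rho(0)=1$. Hence $u=w(t,\xi_1)e_1$ solves (2.3), with $\nabla\Phi=\operatorname{diag}(1/\rho,1,\dots,1)$.

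The maximum principle for $w$ gives $|q_s|\le\|g\|_\infty$. Quadratic barriers then show that $q$ is $\frac12$-Hölder in time, so the coefficient is uniformly Hölder. Rescaled Schauder estimates, after odd reflection at the endpoints, give $|q_{ss}|\le Ct^{-1/2}$ for $t\le1$. Together with the barrier $Ce^{-ct}\sin\pi s$ for $q$, they give $|q_{ss}|\le Ce^{-ct}$ for $t\ge1$.

The solution is therefore globally regular, and $\rho\to\sqrt{1-2G}$. Condition (3.1) holds, so Theorem 3.1 applies.

(ii) The transverse coordinates do not move. Let $x^m$ and $v^m$ be the first components of $X^m$ and $V^m$. Subtract the mean velocity, which tends to zero, so that $\int v^m=0$. A prime denotes evaluation at $\xi'$. Put
$$\vartheta=\nu r^{-3}\to0,\qquad\mathcal N_m=\{(\xi,\xi'):|X^m(\xi)-X^m(\xi')|\le2r\}.$$
By (2.2), each section of $\mathcal N_m$ has measure at most $Cr^{d-1}$. Thus $\nu\int\kappa_m\,d\xi'\le C\vartheta$ at all times, and $\|v^m\|_\infty\le C$.

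*Late times.* We use a discrete form of the dispersion functional $\int|x-tv|^2$ of kinetic theory [18]. Let
$$\mathcal E(z)=\int_{|z|}^\infty s\,\kappa(se_1)\,ds,\qquad E_m=\frac12\iint\mathcal E(X^m(\xi)-X^m(\xi')).$$
Then $\nabla\mathcal E=-\kappa(z)z$, $|\nabla^2\mathcal E|\le Cr^{-d-2}1_{\{|z|\le r\}}$ and $E_0\le C$. Divide $\mathbb R^d$ into cubes of diameter $r/2$ and apply $2ab\le a^2+b^2$ to their masses. This gives $|\mathcal N_m|\le Cr^dE_m$. Consequently the form $\mathcal D(w)=r^{-d-2}\iint_{\mathcal N_m}|w-w'|^2$ satisfies
$$\mathcal D(x^m)\le CE_m,\qquad\nu\mathcal D(w)\le C\vartheta\|w\|_2^2.\tag{5.8}$$
Since $\nu\|v^m\|_\infty=o(r)$, Taylor's formula gives
$$E_{m+1}\le E_m+\nu\langle x^m,L_mv^m\rangle+C\nu^2\mathcal D(v^m).$$

Let $s_m=1+m\nu$ and $Y^m=x^m-s_mv^m$. Then $Y^{m+1}=Y^m-\nu s_{m+1}L_mv^m$. Using $\nu\|L_mv\|_2^2\le-C\vartheta\langle v,L_mv\rangle$, we get
$$\|Y^{m+1}\|_2^2\le\|Y^m\|_2^2-2\nu s_{m+1}\langle x^m,L_mv^m\rangle.$$
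Set $H_m=\|Y^m\|_2^2+2s_mE_m$. Apply (5.8) to $v^m=(x^m-Y^m)/s_m$. For large $n$,
$$H_{m+1}\le H_m+2\nu E_m+\frac{C\nu}{s_m}\big(\nu E_m+\vartheta\|Y^m\|_2^2\big)\le\Big(1+\frac\nu{s_m}+\frac{C\nu^2}{s_m^2}\Big)H_m.$$
It follows that $H_m\le Cs_m$. Hence $E_m\le C$ and $\|Y^m\|_2\le C\sqrt{s_m}$. The increment of $x^m/s_m$ equals $-\nu Y^m/(s_ms_{m+1})$. Summing these increments, we obtain
$$\|v^j-v^m\|_2\le Cs_m^{-1/2}\qquad(j\ge m).\tag{5.9}$$

*Bounded times.* Choose $s_*$ with $G(s_*)=\frac12+3b$ and $b>0$. Let $Q_+=Q\cap\{\xi_1>s_*\}$ and $\Theta(z)=\int_0^\infty\kappa(z+se_1)\,ds$. Define
$$I_m=\int_{Q_+}v^m-\int_{Q_+}\int_{Q\setminus Q_+}\Theta(X^m(\xi)-X^m(\xi'))\,d\xi'd\xi .$$
This is a version of the conserved quantity in [6, 7]. Since $\partial_1\Theta=-\kappa$, the first-order terms in its increment cancel. Therefore
$$|I_{m+1}-I_m|\le C\nu^2r^{-d-3}|\mathcal N_m|\le C\nu\vartheta.$$

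At time zero the contributing pairs have measure $O(r^{d+1})$, and $\Theta$ has Lipschitz constant $O(r^{-d-2})$. Replacing $X^0(\xi)$ by $\xi$ thus changes the double integral by $O(\delta_n)$. By (4.1), its limit is
$$\int_{z_1>0}z_1\Theta(z)\,dz=\frac12\int_{z_1>0}z_1^2\kappa(z)\,dz=\frac12 .$$
So $I_0\to3b$.

Fix $T$ so that the right side of (5.9) is at most $b$ for $m=\lceil T/\nu\rceil$. For this $m$ and large $n$, we have $\|v^m\|_2\ge\int_{Q_+}v^m\ge I_m\ge2b$. Hence $\|v^j\|_2\ge b$ for all $j\ge m$, and the system does not flock. ∎

### 5.4 Proof of Theorem 3.2

(i) Let $T^*>0$ be the supremum of those $T$ for which a regular solution exists on $[0,T)$. Condition (3.1) is automatic since $k_n\to0$. By (3.2) and (3.3), for $t<T^*$,
$$\operatorname{Lip}\big(\Phi(t)^{-1}\big)\le\Lambda,\qquad\operatorname{Lip}u(t)\le\Lambda t^{-3/4}e^{-t/\Lambda}.$$
Together with regularity near $t=0$, this makes the solution regular on $[0,T^*)$. If $T^*$ were finite, (5.7) would give a regular solution on a longer interval. So $T^*=\infty$.

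(ii) Suppose not. Then there are $n_j\to\infty$ and initial velocities bounded by $\lambda\nu_{n_j}$ that do not flock $j$-regularly. A subsequence has a profile with $\|u_0\|_\infty\le\lambda$. This contradicts Theorem 3.1.

(iii) Take $u_0$ with $\|u_0\|_\infty\le\lambda$ and no globally regular solution. Apply (i) to $V_i(0)=\nu_n(u_0)_{Q_i}$.

It remains to bound $\lambda_d$. If $\lambda_d=0$, then (iii) gives $n_j\to\infty$ and velocities bounded by $\nu_{n_j}/j$ that do not flock $j$-regularly. Their profile is zero, which contradicts Theorem 3.1. Finally, apply Theorem 3.3(ii) to Example 3.4 with any kernel satisfying its hypotheses. By Theorem 3.1, that profile has no globally regular solution when $\lambda>1$. Hence $\lambda_d\le1$. ∎

## 6 Concluding Remarks

Under A1)–A3), flocking at speeds of order $\nu_n$ has been related to the global regularity of one fluid equation, the same for all kernels. Three questions remain open.

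- A3) excludes the range $nr_n^d=O(\log n)$, which [5] allows.
- The value of $\lambda_d$ is unknown, and its sharpness is proved only for regular flocking. For the critical speed $v_c$ of [5], with $f$ Lipschitz and $k_n=o(r_n)$, the results give $\lambda_d\le\liminf v_c/\nu_n\le\limsup v_c/\nu_n\le1$.
- Theorem 3.3(ii) is not proved for $k_n$ of order one, where the weighted degrees would have to be controlled after the group has torn.

## Appendix

### A Proof of Lemma 4.1

Let $v$ solve the homogeneous equation with the constant matrix $(a)_{Z_R}$. Let it agree with $U$ at the initial time of $Z_R$ and on $Q\cap\partial B_R$. The energy estimate bounds $(|\nabla(U-v)|^2)_{Z_R}^{1/2}$ by a constant times the bracket in the lemma. It therefore suffices to prove, for constant $a$,
$$\operatorname{osc}(\nabla v;Z_s)\le C(s/R)^{2\gamma}\operatorname{osc}(\nabla v;Z_R),\qquad s\le R.\tag{A.1}$$

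*Step 1: harmonic functions on cones.* This step follows the classical eigenvalue bound for convex spherical domains; compare [19]. Let $\mathcal K=a^{-1/2}(\mathbb R_+^j\times\mathbb R^{d-j})$. Let $\varphi$ be a Neumann eigenfunction on $\Sigma=\mathcal K\cap\mathbb S^{d-1}$ with eigenvalue $\mu>0$.

On a bounded convex domain, a weak Neumann solution with $\Delta w\in L^2$ satisfies $\int|\nabla^2w|^2\le\int|\Delta w|^2$ [20, Sections 3.1–3.2]. Apply this to $w=\chi(|x|)\varphi(x/|x|)$ with $\chi\in C_c^\infty(0,\infty)$. Integration by parts in the radial variable gives
$$\int_\Sigma|\nabla_\Sigma^2\varphi|^2\le\big(\mu^2-(d-2)\mu\big)\int_\Sigma\varphi^2 .$$
Equivalently,
$$\int_\Sigma\Big|\nabla_\Sigma^2\varphi+\frac{\mu\varphi}{d-1}I\Big|^2\le\frac{d-2}{d-1}\,\mu(\mu-d+1)\int_\Sigma\varphi^2.$$
For $d\ge3$ it follows that $\mu\ge d-1$, with equality only if $|x|\varphi$ is linear. The same holds for $d=2$, since $\Sigma$ is then a circle or an arc of length at most $\pi$.

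The eigenvalue $d-1$ thus has multiplicity exactly $d-j$. The next eigenvalue depends continuously on $a$ by the min–max principle. By compactness we can choose $\gamma<1/4$ so that every non-affine homogeneous Neumann harmonic function of locally finite energy has degree at least $1+3\gamma$.

Now expand a Neumann harmonic function in homogeneous ones. Their gradients are orthogonal on balls about the vertex. After the affine part is removed, the root mean square gradient decreases at least by the factor $\theta^{3\gamma}$ when the radius is multiplied by $\theta$.

*Step 2: centered cylinders.* Suppose that every face at distance less than $R$ from the center contains the center. Rescale so that $R=1$ and $\operatorname{osc}(\nabla v;Z_1)=1$. Let $p=(\nabla v)_{Z_1}$.

For such a face with normal $e_k$, test the equation with $\chi(t)\psi(\xi)$. Here $\chi$ has compact support and integral one, while $\psi$ vanishes near the other sides of $B_1$ and satisfies $\int\psi=0$ and $\int\nabla\psi=e_k$. The spatial Poincaré inequality for $v-p\cdot\xi$ gives $|(ap)_k|\le C$. We may therefore subtract an affine solution and assume that $\|\nabla v\|_{L^2(Z_1)}\le C$.

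The function $\partial_tv$ solves the same equation. Energy estimates and Moser's local bound give
$$|\partial_tv|\le C\ \text{ on }Z_{1/2},\qquad\|\nabla v(t)\|_{L^2(B_{1/2})}\le C$$
for the times of $Z_{1/2}$. At each such time, $v(t)$ solves an elliptic Neumann problem with bounded right side.

In the coordinates of Step 1, let $e(s)$ be the root mean square distance, on the ball of radius $s$, from $\nabla v(t)$ to the gradients of affine solutions. Harmonic replacement gives $e(\theta s)\le C\theta^{3\gamma}e(s)+C_\theta s$. Hence $e(s)\le Cs^{2\gamma}$.

Caccioppoli's inequality gives $(|\nabla\partial_tv|^2)_{Z_s}^{1/2}\le C/s$. So $(\nabla v(t))_{B_s}$ varies by at most $Cs$ during $Z_s$. This proves (A.1) in the centered case.

*Step 3: general centers.* Let $s_1\le\dots\le s_d$ be the distances from the center to the nearer face in each coordinate. Put $s_0=0$ and $s_{d+1}=\infty$. Suppose that $s_j\le s\le R/8$ and $R\le s_{j+1}$. Project the center onto the intersection of the $j$ nearest faces, and apply Step 2 there with radii $2s$ and $R/2$. This gives (A.1) for these radii, and the case $s\ge R/8$ is trivial. A general pair of radii is covered by multiplying at most $d+1$ such estimates. ∎

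### B Proof of Lemma 5.1

By (4.5), $|(A(\nabla\Psi)-I)\nabla U|\le Cs^{-\gamma}$ at time $s\le1$. The gradient of the Neumann heat kernel at time $t$ has $L^1$ norm at most $Ct^{-1/2}$. Duhamel's formula bounds the left side of (5.3) by
$$C\int_0^t(t-s)^{-1/2}\big(s^{-\gamma}+y\beta(s)\big)\,ds,$$
which proves (5.3).

Caccioppoli's inequality now gives the second bound in (5.1) for $t\le1$. Indeed, the term with $y$ is absent if $t\le t_0$, and $R_t\ge\ell/4$ otherwise. For $t\ge1$ that bound follows from (4.5).

Define
$$N(t)=\sup\Big\{\frac{\operatorname{osc}(\nabla U;Z_R(s,\xi))}{\beta(s)\omega(R)}:s\le t,\ R\le R_s,\ \xi\in\overline Q\Big\}.$$
It is finite by the heat kernel bounds for $s\le t_0$ and by Hölder continuity afterwards.

For $R\le\ell$ we have $\sum_{j\ge0}\omega(2^{-j}R)\le C\omega(R)$. Telescoping over radii gives
$$|\nabla U(s,\xi)-\nabla U(s',\xi')|\le CN(s)\beta(s)\omega(R)\tag{B.1}$$
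whenever $t_0\le s'\le s$ and the parabolic distance is at most $R\le\ell$.

We claim that, for $R\le R_t$,
$$\operatorname{osc}(\nabla\Psi;Z_R(t,\xi))\le C\omega(R)\Big(1+\int_0^tN\beta\Big).\tag{B.2}$$
For $t\ge t_0$ write $\nabla\Psi(t)=I+\int_{t_0}^t\nabla U(\hat s)\,ds$, where $\hat s$ is the last $t_m\le s$. By (4.5), any time interval of length $CR^2$ contributes at most $CR^{1-\gamma}\le CR^\gamma$ to this integral. It thus suffices to bound the spatial oscillation at time $t$.

If $R\le\ell$, (B.1) gives (B.2), and in fact gives it pointwise.

If $R>\ell$, (B.1) allows us to replace $\hat s$ by $s$ at a cost of $C\omega(\ell)\int_0^tN\beta$. Divide time into the intervals $J_j=((j-1)R^2,jR^2]$. The first sixteen and the last two contribute $O(R^\gamma)$. For each other interval, the root mean square oscillation of $\int_{J_j}\nabla U\,ds$ on $B_R$ is at most
$$R^2N(jR^2)\beta(jR^2)\omega(R)\le C\omega(R)\int_{J_{j+1}}N\beta.$$
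Summing proves (B.2).

Apply Lemma 4.1 with $a=A(\nabla\Psi)$. The two parts of $\|h\|_*$ allow
$$H=Cy\beta(t)\min\{1,R/\ell\}\le C\beta(t)\omega(R).$$
Use $\|\nabla U\|_\infty\le M\beta$, (B.2) and $\omega(\theta R)\ge\theta^\gamma\omega(R)$. Radii between $\theta R_t$ and $R_t$ are covered by the second bound in (5.1). We obtain
$$N(t)\le C\theta^\gamma N(t)+C_\theta\Big(1+\int_0^tN\beta\Big).$$
Choose $\theta$ small and apply Gronwall's inequality. Then $N\le C$, which proves (5.1). Now (B.1) and the pointwise form of (B.2) give (5.2). ∎

### C Proof of Lemma 5.2

Bound (5.5) follows from (4.5) and $\|X^m-\Psi(t_m)\|_\infty\le r/8$.

Write $\beta=\beta(t_m)$ and consider one component of $U$. Let $\sigma$ be the mean of $A(\nabla\Psi)\nabla U$ over $[t_m,t_{m+1}]$. By (4.2) and (4.4),
$$\mathcal R^m=\mathcal R'+h^m-Sh^m,\qquad\langle\mathcal R',\psi\rangle=\langle L_mSU(t_m),\psi\rangle+\int_Q\sigma\cdot\nabla S\psi .$$
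By (4.3), the term $h^m-Sh^m$ contributes at most $Cy(r/\ell)\beta\|D\psi\|_1$. This is admissible because $yr/\ell\le\omega(r)$.

*Freezing the gradients.* Fix $\xi_0\in\overline Q$, and put $F=\nabla\Psi(t_m,\xi_0)$ and $p=\nabla U(t_m,\xi_0)$. Let $\xi,\xi'$ be within $Cr$ of $\xi_0$, and put $z=\xi'-\xi$. By (5.2),
$$X^m(\xi')-X^m(\xi)=Fz+O(\eta r),\qquad SU(\xi')-SU(\xi)=p\cdot z+O(\eta\beta r),$$
and $\sigma(\xi)=A(F)p+O(\eta\beta)$. Since $f$ is bounded and monotone,
$$\int\sup_{|w|\le C\eta r}|\kappa(Fz+w)-\kappa(Fz)|\,dz\le C\eta r^{-2}.$$
Together with (4.1), this proves the bound on $\nu\int\kappa_m$. It also shows that $\mathcal F(\xi,\xi')=\kappa_m(\xi,\xi')(SU(\xi')-SU(\xi))$ satisfies
$$|\mathcal F(\xi,\xi')-\kappa(Fz)\,p\cdot z|\le e(z),\qquad\int e\le C\eta\beta/r.\tag{C.1}$$
Here $e$ depends on $\xi_0$ and is supported in $|z|\le2\Lambda r$.

*A pointwise bound.* Given $\xi$, let $\xi_0$ be its projection onto the intersection of all faces within distance $4\Lambda r$, with $\xi_0=\xi$ if there are none. The gradients are continuous up to the boundary, so the conormal condition holds pointwise. Thus $(A(F)p)_k=0$ for the normal $e_k$ of each of these faces. It follows that
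$$\int_Q\kappa(F(\xi'-\xi))\,p\cdot(\xi'-\xi)\,d\xi'=0.$$
Indeed, in the variable $x=F(\xi'-\xi)$ the integrand is a multiple of $\kappa(x)\,(F^{-\mathsf T}p)\cdot x$. The relevant faces have normals $F^{-\mathsf T}e_k$, all orthogonal to $F^{-\mathsf T}p$. Reflection in the direction $F^{-\mathsf T}p$ preserves the domain of integration and reverses the sign.

The divergence theorem also gives $\int_QA(F)p\cdot\nabla_{\xi'}S(\xi,\xi')\,d\xi'=0$, where $S(\xi,\xi')$ is the kernel of $S$. Both frozen terms vanish, and so
$$\|\mathcal R'\|_\infty\le C\eta\beta/r.\tag{C.2}$$

*Interior test functions.* Let $\psi$ be Lipschitz and vanish within $8\Lambda r$ of $\partial Q$. Symmetrizing and integrating along segments gives $\langle L_mSU,\psi\rangle=-\int J\cdot\nabla\psi$, where
$$J(\xi_0)=\frac12\int_0^1\!\int\mathcal F(\xi_0-\theta z,\xi_0+(1-\theta)z)\,z\,dz\,d\theta$$
is the Irving–Kirkwood stress. By (C.1) and (4.1), $J=\sigma+O(\eta\beta)$ on the support of $\nabla\psi$.

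We also have $|\sigma-S\sigma|+r|\nabla S\sigma|\le C\eta\beta$. Replace $\sigma$ by $S\sigma$, integrate by parts and use (4.3). This gives $|\int\sigma\cdot\nabla(S\psi-\psi)|\le C\eta\beta\|\nabla\psi\|_1$. Hence
$$|\langle\mathcal R',\psi\rangle|\le C\eta\beta\|\nabla\psi\|_1.\tag{C.3}$$

*General test functions.* Since $\langle\mathcal R',1\rangle=0$, we may assume $\int\psi=0$. Take a cutoff $\zeta$ that vanishes within $8\Lambda r$ of $\partial Q$, equals one beyond $9\Lambda r$, and has $|\nabla\zeta|\le C/r$. The $L^1$ trace and Poincaré inequalities give
$$\int_{\operatorname{dist}(\xi,\partial Q)\le9\Lambda r}|S\psi|\le Cr\|\nabla S\psi\|_1.$$
Write $\psi=(\psi-S\psi)+(1-\zeta)S\psi+\zeta S\psi$. Apply (C.2) to the first two terms and (C.3) to the third. The result follows from (4.3). ∎

### D Proof of Lemma 5.3

Let $\Gamma_j(\xi)=\int\kappa_j(\xi,\xi')|W^j(\xi')-W^j(\xi)|^2d\xi'$. By (5.5), $(DW^j)^2\le C\Gamma_j$. On each cell $q$ of mesh $\ell$, the discrete Poincaré inequality for subcubes of side comparable to $c_1r$ gives
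$$\int_q|W^j-\Pi W^j|^2\le C\ell^2\int_q\Gamma_j.\tag{D.1}$$
The hypothesis also implies $\|\mathcal R^j\|_\infty\le C\eta\beta(t_j)/r$.

*The local energy.* Drop the index $j$. We have $2W\cdot LW=L|W|^2-\Gamma$ and $\nu|LW|^2\le(1-\varepsilon)\Gamma$. Squaring (5.4) therefore gives
$$\frac{|W^{j+1}|^2-|W|^2}\nu\le L|W|^2-\frac\varepsilon2\Gamma+2W\cdot(\mathcal R-h)+C\nu|\mathcal R-h|^2.$$
Integrate against $w(\xi)=e^{-\theta|\xi-\xi_0|/\ell}$, where $\xi_0\in Q$ and $0<\theta<1$. Put $E=\int w|W|^2$ and $\mathcal G=\int w\Gamma$. Then
$$\begin{aligned}
\int wL|W|^2&\le C\theta\ell^{-1}\sqrt{E\mathcal G},\\
\int wW\cdot h&\ge\ell^{-2}\Big(\int w|\Pi W|^2-C\theta E\Big),\\
\int wW\cdot\mathcal R&\le C\eta\beta\Big(\int w\Big)^{1/2}\big(\sqrt{\mathcal G}+\ell^{-1}\sqrt E\big),\\
\nu\int w|\mathcal R-h|^2&\le C\eta^2\beta^2\int w+CK^{-2}\ell^{-2}E.
\end{aligned}$$
By (D.1), $E\le2\int w|\Pi W|^2+C\ell^2\mathcal G$. Choose $\theta$ small and $K$ large. With $a=\nu\ell^{-2}$ and some $c\le1$, we obtain
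$$E_{j+1}\le(1-ca)E_j-c\nu\mathcal G_j+C\nu\ell^d\eta^2\beta(t_j)^2.$$

Since $\eta\ge\ell^\gamma$, we have $\|W^0\|_\infty\le C\ell\eta\beta(t_0)$. Since $t_j\ge\ell^2$,
$$\beta(t_j)\le\beta(t_m)\big(1+(t_m-t_j)\ell^{-2}\big)e^{c_0(t_m-t_j)}\qquad(j\le m).\tag{D.2}$$
Iterate the energy inequality, taking $\xi_0\in q$. For every cell $q$ this gives
$$\ell^{-2}(|W^m|^2)_q+\sum_{j<m}a(1-a)^{m-1-j}(\Gamma_j)_q\le C\eta^2\beta(t_m)^2.\tag{D.3}$$
The same bound holds at earlier indices. In particular $\ell\|h^m\|_\infty\le C\eta\beta(t_m)$.

*The uniform bound.* In (5.4), the coefficient of $W^j(\xi)$ is $1-\nu\int\kappa_j\,d\xi'$, which lies in $[0,1-c\nu r^{-2}]$. By (D.3), the remaining terms satisfy
$$\Big|\int\kappa_j(\xi,\xi')W^j(\xi')\,d\xi'-h^j+\mathcal R^j\Big|\le C_K\eta\beta(t_j)/r.$$
Iteration and (D.2) give $\|W^m\|_\infty\le C_Kr\eta\beta(t_m)$.

*The dual bound.* Let $\tilde\psi=S_\ell\psi$. For a cell $q$ put $g_q=\ell^{-d}\int_{q^*}|\nabla\psi|$, where $q^*$ is a fixed enlargement of $q$ in $Q$. Then
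$$|\nabla\tilde\psi|\le Cg_q\ \text{ within distance }\ell\text{ of }q,\qquad|\Pi\psi-\tilde\psi|\le C\ell g_q\ \text{ on }q,$$
and $\sum_q\ell^dg_q\le C\|\nabla\psi\|_1$. By (D.3),
$$\langle h^m,\psi\rangle=\ell^{-2}\langle W^m,\tilde\psi\rangle+O\big(\eta\beta(t_m)\|\nabla\psi\|_1\big).$$
Iterating (5.4) gives
$$\ell^{-2}W^m=(1-a)^m\ell^{-2}W^0+\sum_{j<m}a(1-a)^{m-1-j}\big[L_jW^j+\ell^{-2}(W^j-\Pi W^j)+\mathcal R^j\big].$$
Pair this identity with $\tilde\psi$. The first term in the bracket satisfies
$$|\langle L_jW^j,\tilde\psi\rangle|\le C\sum_q\ell^dg_q(\Gamma_j)_q^{1/2}.$$
By the Cauchy–Schwarz inequality and (D.3), its weighted sum over $j$ is at most $C\eta\beta(t_m)\|\nabla\psi\|_1$. The other two terms in the bracket contribute at most $C\eta\beta(t_j)\|\nabla\psi\|_1$, by (D.3) and the hypothesis. For the initial term,
$$\ell^{-2}|\langle W^0,\tilde\psi\rangle|=\ell^{-2}\big|\langle V^0,\tilde\psi-e^{\ell^2\Delta}S\tilde\psi\rangle\big|\le C\ell^{-1}\|\nabla\psi\|_1\le C\eta\beta(t_0)\|\nabla\psi\|_1.$$
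Summing with (D.2) proves $\|h^m\|_*\le C\eta\beta(t_m)$, with $C$ independent of $K$. ∎
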